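# On the number of criteria in multicriteria reformulations of a linear bilevel programming problem

Claude

*Autonomous unpublished manuscript*

The feasible set of a linear bilevel problem without upper-level coupling constraints is known to be the efficient set of $r+2$ linear criteria, where $r$ is the rank of the leader's constraint matrix. We ask for the least number of criteria when no variables may be added. We show that $r+1$ rational criteria always suffice. For all fixed $2\le k\le r$, deciding whether $k$ real criteria suffice is hard for the existential theory of the reals. It is complete for that class when the constraint set is a polytope given by its vertices. For each fixed $r\ge2$, it is NP-hard even to distinguish problems that need two criteria from problems that need $r+1$. Moreover, some problems with rational data can be described by two real criteria but need $r+1$ rational ones.

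*Keywords:* bilevel programming; multiobjective programming; number of criteria; existential theory of the reals

## 1. Introduction

We study how many criteria are needed to write a linear bilevel problem as a multicriteria problem in the same variables. The bilevel problem is

$$\max_{x}\ d_1^Tx+d_2^Ty,\ \text{ where } y \text{ solves} \tag{1.1}$$

$$\max_{y}\ c^Ty \tag{1.2}$$

$$\text{s.t.}\ \ A_1x+A_2y\le b, \tag{1.3}$$

with rational data. The leader chooses $x$ and the follower chooses $y$. Let $P\subseteq\mathbb R^n$ be the polyhedron of the points $z=(x,y)$ that satisfy (1.3). The *feasible set* $S$ consists of the points of $P$ at which $y$ is optimal for the follower. Put $r=\operatorname{rank}A_1$. If $P$ is a nonempty polytope, then $r$ is the number of the leader's variables.

For a real $k\times n$ matrix $C$, consider also the multicriteria problem

$$\max\ Cz\ \text{ s.t. }\ z\in P. \tag{1.4}$$

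Its *efficient set* $E(P,C)$ consists of those $z\in P$ for which $z'\in P$ and $Cz'\ge Cz$ imply $Cz'=Cz$. We call $C$ a *reformulation* of the bilevel problem if $E(P,C)=S$. A reformulation turns (1.1)-(1.3) into linear optimization over an efficient set, whatever the leader's objective is. Let $\kappa$ be the least number of rows of a reformulation, and let $\kappa_{\mathbb Q}$ be the least number of rows of a rational one.

Bard [1] and Ünlü [23] proposed bicriteria methods that use the objectives of the two decision makers as the criteria. This choice fails in general [17]. Fülöp [10] then constructed a reformulation with $r+2$ criteria. Löhne [15] announced that one objective can be saved by passing to a vector linear program. These results leave open when some other pair of criteria works and, more generally, when the number of criteria can be brought below the rank bound.

Reducing the criteria of a given multicriteria problem has been studied through redundant objectives [11] and through the rank of the criterion matrix [16]. The recent preprint [6] characterizes, by means of normal cones, the least dimension needed to identify an efficient set exactly, and gives a finite procedure for finding it. On the bilevel side, the decision version of (1.1)-(1.3) belongs to NP [3] and is NP-hard already for $r=1$ [22]. We know of no earlier result on the complexity of $\kappa$.

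Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to the real solvability of polynomial equations. It contains NP. Results of the type proved here go back to Mnëv's universality theorem [18]. The nearest ones in polyhedral theory concern nonnegative factorizations [21] and nested polytopes [5]. There the number of unknown generators grows with the input, whereas here two unknown criteria are enough.

In Section 2 we show that $\kappa\le\kappa_{\mathbb Q}\le r+1$. In Section 3 we attach a bilevel problem to a system of quadratic equations with a bounded real solution set, so that every real solution gives a bicriteria reformulation. In Section 4 we prove that every bicriteria reformulation comes from a real solution, and that every reformulation with at most $r$ criteria yields a complex solution. In Section 5 we deduce the main results, for each fixed $r\ge2$:

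* For each $k$ with $2\le k\le r$, deciding whether $\kappa\le k$ is $\exists\mathbb R$-hard. It is $\exists\mathbb R$-complete if $P$ is a polytope given by its vertices.
* It is NP-hard to distinguish $\kappa=2$ from $\kappa=r+1$.
* There are problems with $\kappa=2$ and $\kappa_{\mathbb Q}=r+1$.

Thus a bicriteria reformulation always exists for $r=1$, while for $r=2$ its existence cannot be certified in NP unless $\mathrm{NP}=\exists\mathbb R$. When $P$ is given by inequalities alone, we prove hardness but do not claim membership in $\exists\mathbb R$.

## 2. A reformulation with $r+1$ criteria

We use the weighted-sum theorem throughout: a point belongs to $E(P,C)$ if and only if it maximizes $\lambda^TCz$ over $P$ for some vector $\lambda$ with positive entries [12].

Let $\bar A$ consist of $r$ linearly independent rows of $A_1$. For $\mu\in\mathbb R^r$, let $F(\mu)$ be the set of maximizers over $P$ of

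$$c^Ty+\mu^T\bar Ax. \tag{2.1}$$

The weighted sums of the criteria in [10] are the positive multiples of these functions. One criterion can be saved because a bounded set of vectors $\mu$ is enough.

**Proposition 2.1:** *We have $S=\bigcup_\mu F(\mu)$. A rational reformulation with $r+1$ criteria can be computed in polynomial time.*

**Proof:** Clearly $F(\mu)\subseteq S$ for every $\mu$. Conversely, let $(x,y)\in S$. The dual of the follower's problem has an optimal solution $\pi$ that is a vertex of $\{\pi\ge0\mid \pi^TA_2=c^T\}$. By complementary slackness, $(x,y)$ maximizes $\pi^TA_1x+c^Ty$ over $P$. Hence $(x,y)\in F(\mu)$, where $\mu^T\bar A=\pi^TA_1$.

By Cramer's rule we can compute in polynomial time an integer $M$ such that $\|\mu\|_\infty<M$ for every $\mu$ obtained in this way. The simplex

$$\Big\{\mu\ \Big|\ \mu_l\ge-M\ (1\le l\le r),\ \ \sum_l\mu_l\le rM\Big\}$$

contains all these vectors in its interior. Take as criteria the functions (2.1) belonging to its $r+1$ vertices. Their efficient set is the union of the sets $F(\mu)$ over the interior of the simplex, which is $S$. ∎

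From now on, $P$ is a nonempty rational polytope. By Proposition 2.1, $S$ is a union of faces of $P$. Let $F_1,\dots,F_N$ be the maximal ones. A linear space $W$ of linear functionals *exposes* $S$ if, for every $i$, it contains a functional $\gamma_i$ whose set of maximizers over $S$ is $F_i$.

**Proposition 2.2:** *Suppose that $S=E(P',C)$ for some polyhedron $P'\subseteq\mathbb R^n$. Then the row space of $C$ exposes $S$. The functionals $\gamma_i$ can be chosen with coefficients in the field $K$ generated by the entries of $C$.*

**Proof:** A relative interior point of $F_i$ maximizes some $\lambda^TCz$, with $\lambda>0$, over $P'$. The set $G$ of all its maximizers is convex, contains $F_i$ and is contained in $S$. A relative interior point of $G$ lies in some $F_j$. Since $F_j$ is a face of $P$, we get $G\subseteq F_j$. Maximality gives $G=F_i$.

The requirement that $F_i$ be the set of maximizers of $\lambda^TCz$ over $S$ can be tested on the rational vertices of $S$. It is therefore a system of linear equations and strict inequalities in $\lambda$ with coefficients in $K$. Such a system has a solution over $K$ if it has a real one. ∎

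All our lower bounds are bounds on the dimension of an exposing space. They consequently remain valid if one may change the polyhedron as well as the criteria.

We shall use the following observation.

$$\text{If } i\ne j \text{ and } F_i\cap F_j\neq\emptyset, \text{ then } \gamma_i \text{ and } \gamma_j \text{ are linearly independent.} \tag{2.2}$$

Indeed, neither functional is constant on $S$. Positive multiples of each other would have the same maximizers. Negative multiples with a common maximizer would be constant on $S$.

Consider the problem in which the leader chooses $x'\in\mathbb R$ and the follower maximizes $w'$ subject to $0\le w'\le1-|x'|$. Its feasible set $\Lambda$ consists of two edges $\Lambda^-$ and $\Lambda^+$ of a triangle. The *product* of two bilevel problems is formed by taking the product of their polytopes and adding the followers' objectives. The feasible set of the product is the product of the feasible sets, and the ranks add.

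**Proposition 2.3:** *If a space of dimension $k$ exposes $S\times\Lambda$, then a space of dimension at most $k-1$ exposes $S$. In particular, no space of dimension at most $r$ exposes $\Lambda^r$, for $r\geq 1$.*

**Proof:** Consider the subspace of the functionals that vanish on the direction of $\Lambda^-$. It contains the functionals belonging to the faces $F_i\times\Lambda^-$, so its restriction to the first factor exposes $S$. It is a proper subspace, because it does not contain the functional belonging to $F_1\times\Lambda^+$. The last statement follows by induction, starting from (2.2) for $\Lambda$. ∎

## 3. A bilevel problem attached to a system of quadratic equations

Fix $r\ge2$. Let

$$p_1(T)=\dots=p_t(T)=0,\qquad T=(T_1,\dots,T_s),\quad s\ge1, \tag{3.1}$$

be a system of rational equations of degree at most two, all of whose real solutions lie in $[-1,1]^s$. We construct a bilevel problem whose feasible set is a chain of faces. The follower's variables will include the coefficients of two polynomials. The values of these polynomials at a solution of (3.1) will provide the two criteria.

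Let $V_j$ be the space of real polynomials in $T$ of degree at most $j$. Put $D=6r$ and $V=V_{2D}$. Coordinates, norms and orthogonality refer to the monomial basis.

A *test polynomial* is an element of $V_D$ with constant term zero whose coefficients are nonnegative integers with sum at most $r$. List the test polynomials, starting with the zero polynomial and repeating each one $r+1$ times in succession. Denote this list by $f_1,\dots,f_N$. Then $f_1=f_2=f_3=0$ and $N\ge2(r+1)\ge6$. Put

$$m=2\dim V,\qquad H=2N^2,\qquad \Gamma=8r(N+1)^{r+1},\qquad \delta=\frac1{32\,mNH\Gamma}.$$

These numbers depend only on $r$ and $s$. Replace each $p_j(T)$ by $p_j(T/\delta)$. This multiplies all solutions by the rational number $\delta$, so the real solutions now lie in $[-\delta,\delta]^s$. Let $I\subseteq V$ be the span of the products $p_jg$ with $g\in V_{2D-2}$.

By linear programming, look for a rational linear functional $\bar\beta$ on $V$ such that

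$$\bar\beta(1)=1,\qquad \bar\beta(I)=0,\qquad |\bar\beta(g)|\le\delta\ \text{ for every nonconstant monomial } g\in V. \tag{3.2}$$

Evaluation at a real solution of (3.1) satisfies these conditions. Hence, if (3.2) is infeasible, then (3.1) has no real solution. In that case we attach to (3.1) the problem with feasible set $\Lambda^r$. Propositions 3.2, 4.1 and 4.2 below then hold vacuously, the last two by Proposition 2.3. Assume from now on that $\bar\beta$ has been found.

We write the elements of $V\times V$ as $u=(u^1,u^2)$. For $1\le i\le N$, let $G_i=V$ if $f_i=0$, and let $G_i=V_D$ otherwise. Define

$$L_i=\{(g,\ (i+f_i)g+h)\mid g\in G_i,\ h\in I\},\qquad q_i=(1,\ i+f_i)\in L_i,$$

and put $v_0=0$ and $v_i=v_{i-1}+q_i$. Since $\|q_i\|_1\le2N$, we have $\|v_i-v_j\|_1\le H$ for all $i,j$. Let $\Pi_i$ be the orthogonal projection onto $L_i^\perp$. It is a rational map, and $\|\Pi_iu\|_\infty\le\|u\|_1$.

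Define a functional $\bar\alpha_i$ on $V$ by $\bar\alpha_i(g)=\bar\beta((i+f_i)g)$ for the monomials $g\in G_i$, and by $\bar\alpha_i(g)=0$ for the other monomials. Put

$$\bar\gamma_i(u)=\bar\alpha_i(u^1)-\bar\beta(u^2),\qquad \gamma_i^0(u)=i\,u^1(0)-u^2(0).$$

The functional $\bar\gamma_i$ vanishes on $L_i$. By (3.2), each of its coefficients differs from the corresponding coefficient of $\gamma_i^0$ by at most $2N\delta$. From $\gamma_i^0(q_j)=i-j$ we get $\gamma_i^0(v_i-v_j)\ge1$ for $j\notin\{i-1,i\}$. As $2N\delta H\le1/2$, it follows that

$$\bar\gamma_i(v_i-v_j)\ge\tfrac12\qquad\text{for } j\notin\{i-1,i\}. \tag{3.3}$$

Next we introduce the leader's variables $x\in\mathbb R^r$ and one further variable $w$ of the follower. For $0\le i\le N+1$, put

$$\varphi_i(x)=\sum_{l=1}^r i^{\,l}x_l,\qquad \sigma_i(x,w)=\varphi_i(x)-w.$$

By Vandermonde's determinant, any $r+1$ of the functionals $\sigma_i$ are linearly independent. Let

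$$X=\{x\mid 1\le x_l\le2\ \ (2\le l\le r),\ \ \varphi_1(x)\le\varphi_0(x),\ \ \varphi_N(x)\le\varphi_{N+1}(x)\}.$$

Let $P^+$ be the polytope of the points $(x,w,u)$ that satisfy $x\in X$, $|w|\le\Gamma$, $\|u\|_\infty\le H+1$ and

$$\frac1H\,\|\Pi_i(u-v_i)\|_\infty\ \le\ \sigma_i(x,w)\ \le\ 4\Gamma\,\bar\gamma_i(v_i-u),\qquad i=1,\dots,N. \tag{3.4}$$

We also define a polytope with few vertices. For $0\le j\le N$, let

$$J_j=\{(x,w,v_j)\mid 1\le x_l\le2\ \ (2\le l\le r),\ \ \sigma_j(x,w)=\sigma_{j+1}(x,w)=0\}.$$

The two equations determine $x_1$ and $w$ from $x_2,\dots,x_r$, so $J_j$ is a parallelepiped of dimension $r-1$. For $1\le i\le N$, let $z^i$ be the midpoint of a vertex of $J_{i-1}$ and a vertex of $J_i$. Choose a rational basis of $L_i$ whose elements $\ell$ satisfy $\|\ell\|_1\le1$. Let $P^-$ be the convex hull of all the sets $J_j$ and all the points $z^i+(0,0,\delta\ell)$.

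In the *attached bilevel problem*, the leader chooses $x$, and the follower chooses $(w,u)$ so as to maximize $w$. The constraint set $P$ is either $P^+$ or $P^-$, and everything below holds for both choices. For fixed $r$, the numbers $m$ and $N$ are bounded by polynomials in $s$. The inequalities of $P^+$ and the vertices of $P^-$ can therefore be computed in polynomial time.

**Proposition 3.1:** *We have $P^-\subseteq P^+$, and the following statements hold.*

*(a) The maximal faces of $S$ are $F_i=\{z\in P\mid\sigma_i=0\}$, $i=1,\dots,N$. The set $J_j$ is contained in $F_i$ if $j\in\{i-1,i\}$, and is disjoint from $F_i$ otherwise.*

*(b) Every linear functional that is constant on $F_i$ has the form $a\,\sigma_i(x,w)+\alpha(u^1)-\beta(u^2)$, where*

$$\beta(I)=0,\qquad \alpha(g)=\beta((i+f_i)g)\quad\text{for all } g\in G_i. \tag{3.5}$$

**Proof:** If $x_2,\dots,x_r\ge1$, the second differences of the sequence $\varphi_0(x),\dots,\varphi_{N+1}(x)$ are at least $2$. On $J_j$ we therefore have $x\in X$, and $\sigma_i\ge2$ for $i\notin\{j,j+1\}$. The equation $\varphi_j=\varphi_{j+1}$ gives $|x_1|\le2r(N+1)^r$. Thus $|\varphi_i|\le\Gamma/2$, $|w|\le\Gamma/2$ and $\sigma_i\le\Gamma$ on $J_j$.

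Consider (3.4) on $J_j$. If $i\in\{j,j+1\}$, all three terms vanish. Otherwise the left term is at most $1$, the middle term lies in $[2,\Gamma]$, and the right term is at least $2\Gamma$ by (3.3). Both inequalities then have slack at least $1$. Hence $J_j\subseteq P^+$.

The slacks are concave functions. So at $z^i$ the inequalities (3.4) with index different from $i$ have slack at least $1/2$. Adding $(0,0,\delta\ell)$ changes their left terms by at most $\delta$ and their right terms by at most $8\Gamma N\delta$, and both numbers are less than $1/2$. The three terms with index $i$ remain zero, because $\ell\in L_i$. Also $\|u\|_\infty\le H+\delta$ at the new point. This proves $P^-\subseteq P^+$.

Let $x\in X$, and let $i$ minimize $\varphi_i(x)$ over $1,\dots,N$. Then $\varphi_i(x)\le\varphi_{i-1}(x)$ and $\varphi_i(x)\le\varphi_{i+1}(x)$. For the given $x_2,\dots,x_r$, these inequalities say that $x_1$ lies between its values on $J_{i-1}$ and on $J_i$. The convex hull of $J_{i-1}\cup J_i$ thus contains a point $(x,w,u)$ with $w=\varphi_i(x)$. Since $\sigma_1,\dots,\sigma_N\ge0$ on $P$, the follower's optimal value is $\min_{1\le i\le N}\varphi_i(x)$. Hence $S$ is the union of the faces $F_i$. None of them contains another, since $z^i$ lies in $F_i$ only. This proves (a).

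In the space of the variables $(x,w)$, the direction spaces of $J_{i-1}$ and $J_i$ are $\ker\sigma_{i-1}\cap\ker\sigma_i$ and $\ker\sigma_i\cap\ker\sigma_{i+1}$. Their sum is $\ker\sigma_i$, because $\sigma_{i-1},\sigma_i,\sigma_{i+1}$ are independent. The $(x,w)$-part of a functional that is constant on $F_i$ is therefore a multiple of $\sigma_i$. Its $u$-part vanishes on $L_i$, since $F_i$ contains $z^i$ and the points $z^i+(0,0,\delta\ell)$. This is (3.5). ∎

For a real solution $\theta$ of (3.1), let $W_\theta$ be the plane spanned by the two functionals $u^1(\theta)$ and $u^2(\theta)$ of $(x,w,u)$.

**Proposition 3.2:** *For every real solution $\theta$ of (3.1), the attached problem has a reformulation with two criteria. Its row space is $W_\theta$, and its entries lie in $\mathbb Q(\theta_1,\dots,\theta_s)$.*

**Proof:** Put

$$\psi_\tau(u)=\tau\,u^1(\theta)-u^2(\theta),\qquad \tau_i=i+f_i(\theta).$$

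Since $|f_i(\theta)|\le r\delta<1/2$, we have $\tau_1<\dots<\tau_N$. The functional $\psi_{\tau_i}$ vanishes on $L_i$. Its coefficients differ from those of $\gamma_i^0$ by at most $2N\delta$, and hence from those of $\bar\gamma_i$ by at most $4N\delta$. By (3.4), every point of $P$ satisfies

$$\begin{aligned}\psi_{\tau_i}(v_i-u)&=\bar\gamma_i(v_i-u)+(\psi_{\tau_i}-\bar\gamma_i)\big(\Pi_i(v_i-u)\big)\\ &\ge\frac{\sigma_i}{4\Gamma}-4N\delta\,mH\sigma_i=\frac{\sigma_i}{8\Gamma}.\end{aligned}$$

If $\sigma_i=0$, then (3.4) gives $u-v_i\in L_i$, so that $\psi_{\tau_i}(v_i-u)=0$. Thus $F_i$ is the set of maximizers of $\psi_{\tau_i}$ over $P$.

For $\tau_i<\tau<\tau_{i+1}$, the functional $\psi_\tau$ is a positive combination of $\psi_{\tau_i}$ and $\psi_{\tau_{i+1}}$. These have a common maximizer, so the maximizers of $\psi_\tau$ form $F_i\cap F_{i+1}$. A vertex that is not optimal for a functional remains so under small perturbations. Hence there is a rational $\varepsilon>0$ such that the maximizers of $\psi_\tau$ lie in $F_1$ for $\tau\in[\tau_1-\varepsilon,\tau_1]$, and in $F_N$ for $\tau\in[\tau_N,\tau_N+\varepsilon]$. By the weighted-sum theorem, the criteria $\psi_{\tau_1-\varepsilon}$ and $\psi_{\tau_N+\varepsilon}$ have the efficient set $S$. ∎

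## 4. Recovering a solution from the criteria

Suppose that a space $W$ of dimension at most $r$ exposes the feasible set of the attached problem. Let the functionals $\gamma_i\in W$ have coefficients in a subfield $K$ of $\mathbb R$. By Proposition 3.1,

$$\gamma_i=a_i\,\sigma_i(x,w)+\alpha_i(u^1)-\beta_i(u^2),$$

where $\alpha_i$ and $\beta_i$ satisfy (3.5). Call the index $i$ *regular* if $a_i=0$. Any $r+1$ of the $\sigma_i$ are independent, so at most $\dim W$ indices are not regular. Every test polynomial therefore occurs with a regular index. We claim that

$$\beta_i(1)\ne0\quad\text{for every regular } i. \tag{4.1}$$

Choose $j\in\{i-1,i+1\}$ with $f_j=f_i$. Then $q_j-q_i=(0,\pm1)$. If $\beta_i(1)=0$, then $\gamma_i$ vanishes on $q_j$. As $\gamma_i$ depends on $u$ only, it takes the same value on $J_{j-1}$ and on $J_j$. But one of these two subsets of $S$ lies in $F_i$, and the other is disjoint from $F_i$. This contradiction proves (4.1).

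**Proposition 4.1:** *If $\dim W\le2$, then $W=W_\theta$ for a solution $\theta\in K^s$ of (3.1).*

**Proof:** One of the pairs $\{1,2\}$, $\{3,4\}$, $\{5,6\}$ consists of regular indices. By (2.2), its two functionals span $W$. Hence all indices are regular.

For $i=1,2,3$ we have $G_i=V$ and $\alpha_i=i\beta_i$. By (2.2), we can write $\gamma_3=a\gamma_1+a'\gamma_2$, where $(a,a')\neq(0,0)$. Comparing the two components gives

$$\beta_3=a\beta_1+a'\beta_2,\qquad 3\beta_3=a\beta_1+2a'\beta_2 .$$

Thus $2a\beta_1+a'\beta_2=0$, so the nonzero functionals $\beta_1$ and $\beta_2$ are proportional. Put $\beta=\beta_1/\beta_1(1)$. Then $W$ is spanned by $\beta(u^1)$ and $\beta(u^2)$.

Consequently every $\alpha_i$ and every $\beta_i$ is a multiple of $\beta$, and $\beta_i\ne0$ by (4.1). By (3.5), the functional $g\mapsto\beta(f_ig)$ is a multiple of $\beta$ on $V_D$. Taking $g=1$ determines the factor, and we obtain

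$$\beta(f_ig)=\beta(f_i)\beta(g)\qquad\text{for all } g\in V_D.$$

Every nonconstant monomial of $V_D$ is a test polynomial, and every monomial of $V$ is a product of two monomials of $V_D$. Hence $\beta$ is the evaluation at $\theta=(\beta(T_1),\dots,\beta(T_s))\in K^s$. Since $\beta(I)=0$, this point solves (3.1). ∎

The proof of the next proposition uses two known devices, and we include the argument for each. The first is a maximal-rank argument from the theory of locally linearly dependent operators [2]. The second is the construction behind the flat extension theorem for moment matrices [4,14]. Related low-rank arguments for linearized equations occur in hardness proofs over the two-element field [13].

**Proposition 4.2:** *If $\dim W\le r$, then (3.1) has a complex solution each of whose coordinates has degree at most $3r$ over $K$.*

**Proof:** We first find a regular index $i$ for which the bilinear form $(f,g)\mapsto\beta_i(fg)$ on $V_D$ has rank at most $3r$.

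Let $B$ be the span of the $\beta_i$ with $i$ regular. Let $U\subseteq V_D^*$ be the span of the restrictions to $V_D$ of the $\alpha_i$ and the $\beta_i$ with $i$ regular. Then $\dim B\le r$ and $\dim U\le2r$. For $f\in V_D$ and $\beta\in B$, let $f\beta\in V_D^*$ denote the functional $g\mapsto\beta(fg)$. Consider the linear maps

$$\Phi(f):B\to V_D^*/U,\qquad \beta\mapsto f\beta+U .$$

They depend linearly on $f$, and $\Phi(1)=0$. By (3.5), $\Phi(f_i)\beta_i=0$ for every regular $i$.

Let $\rho\le r$ be the largest rank of the maps $\Phi(f)$. The minors of $\Phi(f)$ are polynomials of degree at most $r$ in the nonconstant coefficients of $f$. A nonzero polynomial of degree at most $r$ cannot vanish at all nonnegative integer vectors with coordinate sum at most $r$, by Newton's interpolation formula. The rank $\rho$ is therefore attained at a test polynomial, and so at some $f_i$ with $i$ regular. Put $\beta=\beta_i$.

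We claim that $\Phi(f)\beta$ lies in the image of $\Phi(f_i)$ for every $f\in V_D$. Choose $\eta_1,\dots,\eta_\rho\in B$ whose images under $\Phi(f_i)$ are independent. If the claim failed for some $f$, then for small $\varepsilon\neq0$ the vectors

$$\Phi(f_i+\varepsilon f)\eta_1,\ \dots,\ \Phi(f_i+\varepsilon f)\eta_\rho,\qquad \varepsilon^{-1}\Phi(f_i+\varepsilon f)\beta=\Phi(f)\beta$$

would be independent. This contradicts the choice of $\rho$. Hence the functionals $f\beta$, $f\in V_D$, span a space of dimension at most $\dim U+\rho\le3r$, as required.

Since $\beta$ has coefficients in $K$, we may now take all polynomials over $K$. Write $\langle f,g\rangle=\beta(fg)$. The ranks of this form on the $3r+1$ spaces $V_0,V_2,\dots,V_{6r}$ are nondecreasing. By (4.1) they lie between $1$ and $3r$. So for some $j\le D-2$ the ranks on $V_j$ and $V_{j+2}$ agree.

Let $Z$ be the kernel of the form on $V_{j+2}$, and let $\mathcal A=V_{j+2}/Z$. Then $1\le\dim\mathcal A\le3r$. The equality of the ranks implies that $V_j$ maps onto $\mathcal A$. In particular, an element of $V_{j+2}$ that is orthogonal to $V_j$ for this form belongs to $Z$.

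If $f\in V_{j+1}\cap Z$, then $\langle T_lf,g\rangle=\langle f,T_lg\rangle=0$ for all $g\in V_j$, so $T_lf\in Z$. The rule

$$Y_l[f]=[T_lf],\qquad f\in V_{j+1},$$

therefore defines linear operators $Y_1,\dots,Y_s$ on $\mathcal A$. For $f\in V_j$ we have $Y_lY_{l'}[f]=[T_lT_{l'}f]$, so these operators commute.

Let $p$ be one of the polynomials in (3.1), and let $f\in V_j$. Then $p(Y)[f]=[pf]$. This class is zero, because $\langle pf,g\rangle=\beta(pfg)=0$ for all $g\in V_j$. Hence $p(Y)=0$.

The commuting operators $Y_l$ have a common eigenvector over $\mathbb C$, and the corresponding eigenvalues form a solution of (3.1). Each of them is a root of a characteristic polynomial of degree at most $3r$ over $K$. ∎

## 5. The least number of criteria

We first determine the complexity of saving criteria beyond Proposition 2.1.

**Proposition 5.1:** *Fix integers $2\le k\le r$, and consider bilevel problems with $r$ leader's variables on a polytope $P$.*

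*(a) Deciding whether $\kappa\le k$ is $\exists\mathbb R$-hard, whether $P$ is given by inequalities or by its vertices.*

*(b) If $P$ is given by its vertices, the problem is $\exists\mathbb R$-complete.*

*(c) For $k=2$, it is also $\exists\mathbb R$-complete if $P$ is given by inequalities and a correct list of the maximal faces of $S$ is supplied.*

**Proof:** (a) It is $\exists\mathbb R$-complete to decide whether a system of rational quadratic equations has a solution in the unit ball [20]. Add a new unknown and the equation stating that the squares of all unknowns sum to $1$. This gives a system of the form (3.1). Attach to it a bilevel problem with $r-k+2$ leader's variables and feasible set $S$. Then form the product problem with feasible set $S\times\Lambda^{k-2}$, which has $r$ leader's variables.

If the product has $\kappa\le k$, then a space of dimension at most two exposes $S$, by Propositions 2.2 and 2.3. By Proposition 4.1, the system has a real solution.

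Conversely, let $\theta$ be a real solution. With the notation of the proof of Proposition 3.2, consider the functionals

$$\psi_\tau(u)+\sum_{l=1}^{k-2}(w'_l+\mu_lx'_l),\qquad (\tau,\mu)\in[\tau_1-\varepsilon,\ \tau_N+\varepsilon]\times\mathbb R^{k-2}.$$

Their maximizers lie in $S\times\Lambda^{k-2}$, and the parameters $(\tau_i,\pm1,\dots,\pm1)$ give all its maximal faces. Take a simplex with apex $(\tau_1-\varepsilon,0)$ and a sufficiently large base in the hyperplane $\tau=\tau_N+\varepsilon$. Its interior contains all these parameters, so its $k$ vertices give a reformulation.

(b) A problem belongs to $\exists\mathbb R$ if its positive instances have real certificates that can be checked in polynomial time on a real RAM [9]. We take $C$ as the certificate. Both $S$ and $E(P,C)$ are unions of faces of $P$, namely of the optimal faces of the functions (2.1) and of the functions $\lambda^TCz$ with $\lambda>0$.

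Comparing the values at pairs of vertices gives an arrangement of polynomially many hyperplanes in the space of $\mu$, and another in the space of $\lambda$. To the latter we add the hyperplanes $\lambda_l=0$. The optimal face is constant on each relatively open cell. Since $r$ and $k$ are fixed, the cells can be enumerated in polynomial time on a real RAM [7]. The two unions agree if and only if every face in either list is contained in a face of the other list. This is checked on the vertex sets.

(c) Hardness follows from (a), since the construction also provides the list of maximal faces. For membership, the case of a single maximal face is trivial. Otherwise, we claim that $\kappa\le2$ if and only if the faces can be ordered as $F_1,\dots,F_N$ so that

* consecutive faces meet, and
* there are functionals $\gamma,\gamma'$ and numbers $\tau_1<\dots<\tau_N$ such that $F_i$ is the set of maximizers of $\gamma+\tau_i\gamma'$ over $P$.

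The conditions are necessary because the maximal efficient faces of a bicriteria problem are then the preimages of consecutive edges of the polygon $CP$. They are sufficient by the last paragraph of the proof of Proposition 3.2.

A functional has $F_i$ as its set of maximizers exactly when it is a combination, with positive coefficients, of the constraint rows that are tight throughout $F_i$. These rows, and the pairs of faces that meet, can be found by rational linear programming. The order, the functionals, the numbers $\tau_i$ and the coefficients thus form a certificate. ∎

The upper bound $r+1$ cannot be improved efficiently even when the only alternative is a bicriteria reformulation.

**Proposition 5.2:** *For every fixed $r\ge2$, it is NP-hard to distinguish bilevel problems of rank $r$ with $\kappa=\kappa_{\mathbb Q}=2$ from those with $\kappa=\kappa_{\mathbb Q}=r+1$. This holds for polytopes given by inequalities and for polytopes given by their vertices.*

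**Proof:** Write an instance of the NP-complete subset sum problem [8] as

$$T_l^2=T_l\quad(1\le l\le s),\qquad \sum_{l=1}^s n_lT_l=n_0 .$$

Every complex solution of this system lies in $\{0,1\}^s$. If there is a solution, the attached problem has $\kappa_{\mathbb Q}\le2$ by Proposition 3.2, and $\kappa\ge2$ by (2.2). If there is none, then $\kappa\ge r+1$ by Propositions 2.2 and 4.2, and $\kappa_{\mathbb Q}\le r+1$ by Proposition 2.1. ∎

The same gap occurs between real and rational criteria.

**Proposition 5.3:** *For every $r\ge2$, there is a bilevel problem of rank $r$ on a rational polytope with $\kappa=2$ and $\kappa_{\mathbb Q}=r+1$.*

**Proof:** Choose an odd integer $s>3r$, and consider the system

$$T_{l+1}=T_1T_l\quad(1\le l<s),\qquad T_s=\tfrac12 .$$

Its only real solution is $T_l=2^{-l/s}$, so the attached problem has $\kappa=2$. In every complex solution, $1/T_1$ is an $s$-th root of $2$. By Eisenstein's criterion, $T_1$ has degree $s>3r$ over $\mathbb Q$. Propositions 2.2 and 4.2, with $K=\mathbb Q$, exclude a rational reformulation with at most $r$ criteria. Proposition 2.1 gives one with $r+1$. ∎

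Finally, the pairs of criteria that work can be as complicated as the solutions of an arbitrary bounded polynomial system.

**Corollary 5.1:** *Fix $r\ge2$.*

*(a) Every compact real algebraic set defined over $\mathbb Q$ is homeomorphic to the set of row spaces of the bicriteria reformulations of some bilevel problem of rank $r$.*

*(b) There is an algorithm deciding whether $\kappa_{\mathbb Q}\le2$ for bilevel problems of rank $r$ if and only if there is an algorithm deciding whether polynomial equations over $\mathbb Q$ have a rational solution.*

**Proof:** (a) Scale the set into the cube $[-1,1]^s$, and introduce new unknowns for the monomials. This gives a system (3.1) whose real solution set is homeomorphic to the given set. By Propositions 2.2, 3.2 and 4.1, the row spaces in question are exactly the planes $W_\theta$. The map $\theta\mapsto W_\theta$ into the Grassmannian is continuous and injective, and its domain is compact. It is therefore a homeomorphism onto its image.

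(b) The bicriteria reformulations form a semialgebraic set, which can be computed by quantifier elimination. A rational number is nonnegative exactly when it is a sum of four rational squares, and nonzero exactly when it has an inverse. Hence the existence of a rational point in this set reduces to the rational solvability of polynomial equations.

For the converse, a theorem of Poonen [19] states that an algorithm deciding the existence of rational points on smooth projective geometrically integral varieties over $\mathbb Q$ yields one for all varieties over $\mathbb Q$. A projective variety has a rational point if and only if one of its standard affine charts contains a rational point of it with all coordinates in $[-1,1]$. In each chart, express every $1-T_l^2$ as the sum of the squares of four new unknowns, and then introduce unknowns for the monomials. This gives finitely many systems of the form (3.1). By Propositions 2.2, 3.2 and 4.1, such a system has a rational solution if and only if its attached problem has $\kappa_{\mathbb Q}\le2$. ∎
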